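# FAIRLY EXPLAINING MONOTONIC MODELS AGAINST A POPULATION: $n!$ CONSERVATION LAWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A fair explanation of a monotonic model should charge a more serious feature at least as much per unit as a less serious one. Integrated Gradients and the monotonic Shapley value do so for a single baseline point. In practice, however, a prediction is often compared with a background population. We show that fairness may then be unattainable by any linear and complete method. A method that is not told how the $n$ features are ranked can be fair only if the population obeys $n!$ conservation laws on its moments. For $n\ge3$, every population other than a single point breaks these laws at almost every explicand. Conversely, we construct an exactly fair attribution whenever the laws hold and the spread $\varepsilon$ of the population is small. If they first fail in degree $\kappa$, the least possible loss of completeness is $\Theta(\varepsilon^\kappa)$. For a known hierarchy of features, the answer depends on whether its Hasse diagram has no cycle, one cycle, or more.

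## 1 INTRODUCTION

Attribution methods divide a prediction among the input features. In regulated applications, the division should agree with the domain knowledge built into the model. If a credit model always treats a long delay in payment as worse than a short one, its explanation should not suggest the opposite.

Anonymous (n.d.) and Chen (2023) express this requirement as average strong pairwise monotonicity (ASPM). The baseline Shapley value violates it. Integrated Gradients (IG) preserves it without knowing the ranking of the features. The monotonic Shapley value (MShap) of Anonymous (n.d.) preserves it for a known chain of features.

These results compare the explicand with one baseline point. Popular tools such as SHAP (Lundberg & Lee, 2017) and Expected Gradients (Erion et al., 2021) compare it with a distribution. The classical axioms survive this change, because one can average over baselines. ASPM need not survive, since it divides by a quantity that varies with the baseline.

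This leads to our question: **Against which populations can a monotonic model be explained fairly? When it cannot, how close can one come?**

We identify a finite-dimensional space of polynomials whose means the population must conserve. For populations of small spread, we prove that this is the only obstruction, and we find the optimal order of error when it is present (Theorem 4.4). We then compute the obstruction for methods that do not know the ranking (Theorem 4.5) and determine which known hierarchies are free of it (Theorem 6.2).

**Related Work.** The pairwise axioms of Anonymous (n.d.), Chen (2023) and Chen & Guo (2026) concern a single baseline. So do the characterizations of Aumann–Shapley pricing and IG by Friedman & Moulin (1999) and Lundstrom & Razaviyayn (2023). The closest work on distributions is Lundstrom et al. (2022), who extend completeness, positivity and symmetry to random baselines and verify them for Expected Gradients. Their symmetry axiom compares only exchangeable features with equal values. Koh (2026) uses game-theoretic attribution to decompose the gap between two groups. The impossibility theorems of Bilodeau et al. (2024) concern what can be inferred from attributions, rather than their existence. We know of no earlier study of ASPM for a background distribution.

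The algebra we use is known. Our ideal is the Solomon–Terao ideal of a graphic arrangement with respect to a linear form (Solomon & Terao, 1987; Abe et al., 2019). Its generators for the complete graph come from Saito (1980). Polynomial spaces of the same kind arise from discrete mean value properties (Friedman & Littman, 1962; Flatto, 1966). Our contribution is to show that this algebra decides the existence of fair attributions, although fairness is a system of inequalities on all smooth models.

## 2 PRELIMINARIES

### 2.1 ATTRIBUTION

Let $\mathcal F$ be the space of smooth functions on $\mathbb R^n$ restricted to a box $[\mathbf a,\mathbf b]$. A *background* is a random vector $\mathbf X'$ in the box. We center the features so that $\mathbb E\mathbf X'=\mathbf 0$. The explicand $\mathbf x$ lies above this mean, with $\mathbf a<\mathbf 0<\mathbf x\le\mathbf b$ in every coordinate. We write $x(S)=\sum_{i\in S}x_i$.

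For fixed $\mathbf x$ and $\mathbf X'$, an attribution is a map $\mathbf A:\mathcal F\to\mathbb R^n$. We identify it with its *average attributions* $\mu_i=A_i/x_i$, and denote its total by
$$T\mu(f)=\sum_{i=1}^n x_i\,\mu_i(f).$$
An example is Expected Gradients, the mean of IG (Sundararajan et al., 2017) over the background:
$$\mathrm{EG}_i(f)=\mathbb E\Big[(x_i-X_i')\int_0^1\partial_if\big(\mathbf X'+s(\mathbf x-\mathbf X')\big)\,ds\Big].$$

### 2.2 MONOTONICITY AND AXIOMS

A smooth model is individually monotonic in feature $i$ if $\partial_if\ge0$ on the box. It is strongly monotonic in $i$ over $j$ if $\partial_if\ge\partial_jf\ge0$ on the box. We use the following axioms from Anonymous (n.d.), with the distributional completeness of Lundstrom et al. (2022).

- **Linearity:** $\mathbf A$ is linear in $f$.
- **Completeness:** $T\mu(f)=f(\mathbf x)-\mathbb Ef(\mathbf X')$.
- **Dummy:** $\partial_if\equiv0$ implies $\mu_i(f)=0$.
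- **Symmetry(b):** $\partial_if\equiv\partial_jf$ implies $\mu_i(f)=\mu_j(f)$.
- **Average individual monotonicity (AIM):** $\partial_if\ge0$ implies $\mu_i(f)\ge0$.
- **ASPM:** $\partial_if\ge\partial_jf\ge0$ implies $\mu_i(f)\ge\mu_j(f)$.

The denominators $x_i=x_i-\mathbb EX_i'$ are forced up to a common factor. Indeed, the first three axioms give the model $z_i+z_j$ the attributions $x_i$ and $x_j$, and their averages must agree.

## 3 MONOTONIC AXIOMS FOR A POPULATION

### 3.1 COMPARISON GRAPHS

One definition covers both methods that know the ranking and methods that do not. Add an auxiliary feature $0$ with $\partial_0f=0$ and $\mu_0=0$. A *comparison graph* is a connected simple graph $G$ on $\{0,\dots,n\}$.

**Definition 3.1 (Fairness).** *A linear attribution is $G$-monotonic if, for every edge $ij$ in either orientation,*
$$\partial_if\ge\partial_jf\ \text{ on }[\mathbf a,\mathbf b]\quad\Longrightarrow\quad\mu_i(f)\ge\mu_j(f).\tag{1}$$
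*It is $G$-fair if it is also complete.*

A *hierarchy* is a strict partial order $\succ$ on the features, extended by $i\succ0$ for every feature $i$. Let $\mathcal F_\succ$ be the cone of models with $\partial_if\ge\partial_jf$ whenever $i\succ j$. The strong monotonic games of Anonymous (n.d.) correspond to a chain.

**Lemma 3.2.**

*(a) An attribution satisfies all the axioms of Section 2.2 if and only if it is fair for the complete graph.*

*(b) Let $G$ be the Hasse diagram of a hierarchy, including the vertex $0$. An attribution on $\mathcal F_\succ$ is the restriction of a $G$-fair attribution if and only if it satisfies linearity for nonnegative coefficients, completeness, dummy and AIM, together with ASPM and symmetry(b) for the pairs $i\succ j$.*

We call the attributions in (a) *order-blind*. IG is an example when $\mathbf X'=\mathbf 0$. All proofs are in Appendix A.

### 3.2 FAILURE OF THE AXIOMS

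**Example 3.3.** Let $\mathbf x=(5,2,2)$, and let the background have uncorrelated coordinates of variance $\sigma^2>0$. Put $q_S(\mathbf z)=(\sum_{i\in S}z_i)^2$. Expected Gradients gives $q_{12}$ the averages $7-\sigma^2/5$ and $7-\sigma^2/2$, which violates symmetry(b).

**No other method can repair this.** Dummy, symmetry(b) and completeness force
$$\mu_1(q_S)=x(S)-\frac{|S|\sigma^2}{x(S)}\quad\text{if }1\in S,\qquad \mu_1(q_S)=0\quad\text{otherwise}.$$
Since $q_{123}=q_{12}+q_{13}+q_{23}-q_1-q_2-q_3$, linearity gives $9-\sigma^2/3=9-13\sigma^2/35$, which is false.

## 4 CONSERVATION LAWS

### 4.1 MOTIVATION

Example 3.3 rests on a linear relation among models whose attributions are constrained. To find all obstructions of this kind, consider the models $(\mathbf u\cdot\mathbf z)^k$, and set $u_0=0$. Their average attributions are polynomials in $\mathbf u$. For an edge $ij$, the $i$th and $j$th polynomials must agree on the hyperplane $u_i=u_j$. This confines the total attribution to an ideal.

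### 4.2 NEUTRAL MODELS

**Definition 4.1 (Neutral Model).** *A tuple $M_0=0,M_1,\dots,M_n\in\mathbb R[u_1,\dots,u_n]$ is admissible if $u_i-u_j$ divides $M_i-M_j$ for every edge of $G$. Let*
$$\mathcal J=\Big\{\sum_{i=1}^nx_iM_i:\ M\text{ admissible}\Big\},\qquad \mathcal H=\{h\in\mathbb R[\mathbf z]:\ q(\partial)h=0\ \text{ for all }q\in\mathcal J\}.$$
*The elements of $\mathcal H$ are the neutral models.*

The ideal $\mathcal J$ and the space $\mathcal H$ are graded, and both depend on $G$ and $\mathbf x$. Write $p_k=\sum_ix_iu_i^k$.

**Lemma 4.2.** *The ideal $\mathcal J$ contains $p_1,\dots,p_n$ and every form of degree greater than $\binom n2$. Every neutral model satisfies $h(\mathbf x)=h(\mathbf 0)$, and $T\mu(h)=0$ for every $G$-monotonic $\mu$.*

Completeness therefore requires the **conservation laws**
$$\mathbb E\,h(\mathbf X')=h(\mathbf 0)\qquad\text{for all }h\in\mathcal H.\tag{2}$$
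The proof uses only the equalities implied by (1), and only on polynomials. Hence (2) is also necessary for count features, where a polynomial is read on a grid.

To state the converse, we separate the shape of the background from its spread. Let $\mathbf X'=\varepsilon\boldsymbol\xi$, where $\boldsymbol\xi$ is bounded and has mean zero.

**Definition 4.3 (Order and Gap).** *The order $\kappa$ of $\boldsymbol\xi$ is the least $k\ge1$ such that $\mathbb Eh(\boldsymbol\xi)\neq0$ for some homogeneous neutral model of degree $k$. If there is none, $\kappa=\infty$. The completeness gap is*
$$\operatorname{gap}(\varepsilon)=\inf_{\mu\ G\text{-monotonic}}\ \ \sup_{f\in\mathcal F,\ |\nabla f|\le1}\ \big|T\mu(f)-f(\mathbf x)+\mathbb Ef(\varepsilon\boldsymbol\xi)\big|.$$

Thus $\kappa=\infty$ exactly when (2) holds. Otherwise $2\le\kappa\le\binom n2$.

**Theorem 4.4.** *Fix the box, $G$, $\mathbf x$ and $\boldsymbol\xi$. There are $\varepsilon_0,c,C>0$ with the following properties.*

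*(a) If $\kappa=\infty$, a $G$-fair attribution exists for every $0<\varepsilon\le\varepsilon_0$.*

*(b) If $\kappa<\infty$, no $G$-fair attribution exists for any $\varepsilon>0$, and*
$$c\,\varepsilon^\kappa\le\operatorname{gap}(\varepsilon)\le C\varepsilon^\kappa\qquad(0<\varepsilon\le\varepsilon_0).$$

For comparison, IG from the mean baseline is $G$-monotonic and has completeness error $\varepsilon\,\mathbb E|\boldsymbol\xi|$. Theorem 4.4 improves this to $O(\varepsilon^2)$ for every background.

### 4.3 ORDER-BLIND METHODS

**Theorem 4.5.** *Let $G$ be the complete graph.*

*(a) The neutral models are the polynomial solutions of*
$$\sum_{i=1}^nx_i\,\partial_i^kh=0,\qquad k=1,\dots,n.$$
*They form a space of dimension $n!$. Every integer from $2$ to $\binom n2$ occurs as the order of some $\boldsymbol\xi$.*

*(b) Let $n\ge3$, and let the background be any distribution other than a single point. The explicands that admit a fair attribution form a set of Lebesgue measure zero. If the coordinates of $\mathbf X'$ are uncorrelated, each such explicand is proportional to $(\operatorname{Var}X_1',\dots,\operatorname{Var}X_n')$.*

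*(c) Suppose $x_1=\dots=x_n$ and the coordinates of $\mathbf X'$ are independent. Then (2) holds if and only if these coordinates have the same moments up to order $n-1$.*

The affine neutral models account for $n$ of the laws, and these hold automatically. There remain $n!-n$ independent equations: none for two features, three for three features, and twenty for four.

## 5 A TWO-STEP CONSTRUCTION

We now give the attribution that proves the positive parts of Theorem 4.4. We say that $\mu$ has *edge measures* $\nu_{ij}$ if, for every edge,
$$\mu_i(f)-\mu_j(f)=\int(\partial_if-\partial_jf)\,d\nu_{ij}.$$
Nonnegative edge measures supported in the box make $\mu$ a $G$-monotonic attribution. For a bounded random vector $\mathbf Z$, define the shift $\mu[\mathbf Z](f)=\mathbb E\,\mu(f(\cdot+\mathbf Z))$. Shifting convolves each edge measure with the law of $\mathbf Z$. We denote Euclidean balls by $\mathbb B$.

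### 5.1 FIRST STEP: A FAIR BRIDGE

IG uses only a line segment, which leaves no room for corrections. We first widen that segment. Let $\mathbf W$ have a smooth density
$$\rho(\mathbf w)=\varphi\Big(\sum_iw_i^2/x_i\Big),$$
where $\varphi$ is smooth, $\varphi(0)>0$, and the support is so small that $\omega_i=W_i/x_i$ satisfies $|\omega_i|\le1/16$. Put $\omega_0=0$ and $\mathbf y=\mathbf x/4$. For $0<r\le1$, define
$$U_i^r(f)=\mathbb E\int_0^1\big(\tfrac14+r\omega_i\big)\,\partial_if\big(s(\mathbf y+r\mathbf W)\big)\,ds,$$
$$D_i^r(f)=\mathbb E\int_0^1\big(\tfrac14-r\omega_i\big)\,\partial_if\big(2\mathbf y-s(\mathbf y-r\mathbf W)\big)\,ds.$$
These come from IG along the two legs of the random path $\mathbf 0\to\mathbf y+r\mathbf W\to2\mathbf y$. In particular,
$$TU^r(f)=\mathbb Ef(\mathbf y+r\mathbf W)-f(\mathbf 0),\qquad TD^r(f)=f(2\mathbf y)-\mathbb Ef(\mathbf y+r\mathbf W).\tag{3}$$

**Lemma 5.1.** *$U^r$ and $D^r$ have nonnegative edge measures, supported in $[\mathbf 0,5\mathbf x/16]$ and $[\mathbf 0,2\mathbf y]$ respectively. There are $c_0,\eta>0$ such that $\mathbb B(\mathbf y,3\eta)\subset[\mathbf 0,2\mathbf y]$ and each edge measure of $U^1$ is at least $c_0$ times Lebesgue measure on this ball.*

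### 5.2 SECOND STEP: REMOVING THE SPREAD

Fix $r$ with $|r\mathbf W|\le\eta$, and let $F(\mathbf z)=\mathbb Ef(\mathbf y+r\mathbf W+\mathbf z)$. Put $N=\binom n2+2$ and $m_k(\mathbf u)=\mathbb E(\mathbf u\cdot\boldsymbol\xi)^k$. Since $m_1=0$, Taylor's formula gives
$$\mathbb EF(\varepsilon\boldsymbol\xi)-F(\mathbf 0)=\sum_{k=2}^{N-1}\frac{\varepsilon^k}{k!}m_k(\partial)F(\mathbf 0)+\varepsilon^N\sum_{|\alpha|=N}\frac N{\alpha!}\,\mathbb E\int_0^1(1-s)^{N-1}\boldsymbol\xi^\alpha\,\partial^\alpha F(s\varepsilon\boldsymbol\xi)\,ds.\tag{4}$$

The ideal $\mathcal J$ contains each monomial $\mathbf u^\alpha$ in (4), by Lemma 4.2. It also contains each $m_k$ with $2\le k<\kappa$, by Lemma A.1. For each of these polynomials $q$, fix an admissible $M$ with $q=\sum_ix_iM_i$. Define $Q_i(f)$ from the right side of (4) by deleting the terms with $\kappa\le k<N$ and replacing each remaining $q(\partial)$ by its $M_i(\partial)$.

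**Definition 5.2 (Bridged Gradients).** *Let $B=U^1+D^1$ and $K=U^r[\mathbf X']-Q+D^r$. The Bridged Gradients attribution has averages*
$$\mu=\tfrac12\big(B[\mathbf X']+K\big)+\tfrac12\big(B+K\big)[2\mathbf y].\tag{5}$$

The term $K$ contracts the population to a point, but its edge measures may be negative. In (5), half of the population is contracted while the other half crosses the bridge $B$, whose positive edge measures cover the deficit. The two halves then exchange roles.

**Lemma 5.3.** *For all small $\varepsilon$, the attribution (5) is $G$-monotonic. It is complete if $\kappa=\infty$. Otherwise its completeness error is at most $C\varepsilon^\kappa\sup_{[\mathbf a,\mathbf b]}|\nabla f|$.*

## 6 KNOWN HIERARCHIES

Knowing the ranking can remove the obstruction. Suppose first that $G$ is a tree, rooted at $0$. Let $\pi(j)$ be the parent of a feature $j$, and let $S_j$ consist of $j$ and its descendants.

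**Definition 6.1 (Population MShap).** *With $\boldsymbol\Delta=\mathbf x-\mathbf X'$, put*
$$\theta_j(f)=\frac{1}{x(S_j)}\,\mathbb E\Big[\Delta(S_j)\int_0^1(\partial_j-\partial_{\pi(j)})f(\mathbf X'+s\boldsymbol\Delta)\,ds\Big],\qquad\mu_i=\sum_{j:\,i\in S_j}\theta_j.\tag{6}$$

The proportional sharing of each increment is taken from MShap, and is in the spirit of the airport rule of Littlechild & Owen (1973). In (6), we average each increment over the population before sharing it.

**Theorem 6.2.** *Let $G$ be a comparison graph.*

*(a) If $G$ is a tree, (6) is $G$-fair for every background with $\mathbf X'\le\mathbf x$. If $G$ has a cycle, there are an explicand $\mathbf x$ and a two-point background in $[-\mathbf x,\mathbf x]$ that admit no $G$-fair attribution on any box containing $[-\mathbf x,\mathbf x]$.*

*(b) If $G$ has at most one cycle, then $\kappa=\infty$ for every $\mathbf x$ and $\boldsymbol\xi$.*

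*(c) If $G$ has at least two cycles, then for every $\mathbf x$ there is a hyperplane of symmetric matrices such that $\kappa=2$ whenever the covariance of $\boldsymbol\xi$ lies outside it.*

**Example 6.3 (Credit Scoring).** Suppose overdue amounts are ranked by three lengths of delay. The diagram is a path, so every population below the explicand can be explained fairly.

Now distinguish mortgages from credit cards, and treat mortgage arrears as more serious at each length of delay. With two lengths, the diagram has one cycle. Every population can then be explained once its spread is scaled down enough. With three lengths, the diagram has two cycles. A population with generic covariance then admits no fair explanation, however small its spread.

## 7 CONCLUSION AND DISCUSSION

A background distribution can make the monotonic axioms inconsistent. For small spreads, the conservation laws decide exactly when this happens, and the first law that fails determines the best possible error. The results also give a reason to prefer methods that, like MShap, use the ranking. With three or more features in a chain, such methods extend to populations, whereas order-blind methods almost never do.

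Our positive results concern continuous features. We have not optimized $\varepsilon_0$ or the cost of computing (5), and we do not impose demand monotonicity or weak pairwise monotonicity. Theorem 6.2(a) and (b) show that the conservation laws alone are not sufficient at large spreads. Describing the additional inequalities needed there remains open.

## A APPENDIX

### A.1 AXIOMS AND NEUTRAL MODELS

*Proof of Lemma 3.2.* (a) Fairness for the complete graph gives each axiom directly. Conversely, AIM applied to $\pm f$ gives (1) on the edges at $0$. Suppose $i,j\ne0$ and $\partial_if\ge\partial_jf$. For large $C$, the model $f+C(z_i+z_j)$ is strongly monotonic in $i$ over $j$. The added term has equal $i$th and $j$th averages, so ASPM gives (1).

(b) Let $\mu$ be $G$-fair, $f\in\mathcal F_\succ$ and $i\succ j$, where $j=0$ is allowed. Applying (1) along a chain of covers gives $\mu_i(f)\ge\mu_j(f)$. If $\partial_if\equiv\partial_jf$, all derivatives along that chain coincide, and we obtain equality. This proves the listed axioms.

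Conversely, every model enters $\mathcal F_\succ$ after adding a suitable linear element of $\mathcal F_\succ$. So the attribution extends uniquely to a linear and complete one on $\mathcal F$.

Fix a cover $i\succ j$. Contracting it leaves the directed Hasse diagram acyclic. Hence there is a linear model $\ell$ with $\partial_i\ell=\partial_j\ell$ and $\partial_k\ell>\partial_l\ell$ for every other cover $k\succ l$. By symmetry(b), or by dummy if $j=0$, we have $\mu_i(\ell)=\mu_j(\ell)$. If $\partial_if\ge\partial_jf$, then $f+C\ell\in\mathcal F_\succ$ for large $C$, and ASPM or AIM gives (1). Replacing $f$ by $-f$ gives the other orientation. $\square$

The pairing $(q,h)\mapsto q(\partial)h$ between forms of degree $k$ is nondegenerate. Under it, the degree-$k$ parts satisfy
$$\mathcal H_k=\mathcal J_k^\perp.\tag{7}$$
One inclusion is immediate. For the other, let $h\perp\mathcal J_k$ and $q\in\mathcal J_l$ with $l\le k$. Since $\mathcal J$ is an ideal, every derivative of order $k-l$ of the form $q(\partial)h$ vanishes. So $q(\partial)h=0$.

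**Lemma A.1.** *For $k\ge1$, we have $m_k\in\mathcal J$ if and only if $\mathbb Eh(\boldsymbol\xi)=0$ for all $h\in\mathcal H_k$.*

*Proof.* A form $h$ of degree $k$ satisfies $m_k(\partial)h=k!\,\mathbb Eh(\boldsymbol\xi)$. Apply (7). $\square$

*Proof of Lemma 4.2.* For $k\ge1$, the tuple $(u_i^k)_i$ is admissible, so $p_k\in\mathcal J$.

The only common complex zero of $p_1,\dots,p_n$ is $\mathbf 0$. Otherwise, let $t_1,\dots,t_d$ be the distinct nonzero coordinates of such a zero, and let $w_l>0$ be the sum of the $x_i$ with $u_i=t_l$. Then $\sum_lw_lt_l^k=0$ for $k=1,\dots,d$, contradicting the invertibility of a Vandermonde matrix.

We use a standard fact (see Abe et al., 2019, Theorem 2.14). If $n$ forms in $n$ variables, of degrees $d_1,\dots,d_n$, have no common complex zero other than $\mathbf 0$, then the quotient by them has Hilbert series $\prod_k(1+t+\dots+t^{d_k-1})$. Thus $\mathbb R[\mathbf u]/(p_1,\dots,p_n)$ has Hilbert series
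$$\prod_{k=1}^n(1+t+\dots+t^{k-1}).\tag{8}$$
Its degree is $\binom n2$, which proves the first assertion.

The equation $p_1(\partial)h=0$ says that $h$ is constant in the direction $\mathbf x$, so $h(\mathbf x)=h(\mathbf 0)$.

Finally, let $\mu$ be $G$-monotonic and $h\in\mathcal H_k$. Put $M_i(\mathbf u)=\mu_i\big((\mathbf u\cdot\mathbf z)^k/k!\big)$. If $ij$ is an edge and $u_i=u_j$, then (1) in both orientations gives $M_i(\mathbf u)=M_j(\mathbf u)$. So $M$ is admissible. Checking on monomials shows that $\mu_i(h)=M_i(\partial)h$. Therefore $T\mu(h)=\big(\sum_ix_iM_i\big)(\partial)h=0$. $\square$

### A.2 PROOFS FOR THE CONSTRUCTION

*Proof of Lemma 5.1.* For distinct $i,j\ge1$ and smooth $g$, integration by parts gives
$$\mathbb E[\omega_j\,\partial_ig(\mathbf W)]=-2\int g(\mathbf w)\,\frac{w_iw_j}{x_ix_j}\,\varphi'\Big(\sum_lw_l^2/x_l\Big)d\mathbf w=\mathbb E[\omega_i\,\partial_jg(\mathbf W)].$$
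The two expectations also agree when an index is $0$, since both vanish. Taking $g(\mathbf w)=f(s(\mathbf y+r\mathbf w))$ for each $s>0$, we obtain
$$U_i^r(f)-U_j^r(f)=\mathbb E\int_0^1\big(\tfrac14+r\omega_i+r\omega_j\big)\,(\partial_i-\partial_j)f\big(s(\mathbf y+r\mathbf W)\big)\,ds.$$
The same argument applies to $D^r$, with weight $\frac14-r\omega_i-r\omega_j$. Both weights are at least $1/8$. The supports follow from $3\mathbf x/16\le\mathbf y+r\mathbf W\le5\mathbf x/16$.

Each edge measure of $U^1$ dominates the measure with density
$$\mathbf v\mapsto\frac18\int_0^1s^{-n}\rho(\mathbf v/s-\mathbf y)\,ds.$$
For $\mathbf v$ near $\mathbf y$ and $s$ near $1$, the integrand is at least $\rho(\mathbf 0)/2$. This gives $c_0$ and $\eta$. $\square$

*Proof of Lemma 5.3.* Take $\varepsilon\le1$ so small that $\mathbf X'$ lies in the box and $|\mathbf X'|\le\eta$. All constants below are independent of $\varepsilon$ and $f$. Since $3\eta\le x_i/4$, the support bounds of Lemma 5.1 show that (5) uses only points of the box.

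*Monotonicity.* Let $\rho_r$ be the density of $r\mathbf W$. Consider one of the admissible tuples used in $Q$, and write $M_i-M_j=(u_i-u_j)L$ for an edge $ij$. Then
$$(M_i-M_j)(\partial)F(\mathbf z)=\int(\partial_i-\partial_j)f(\mathbf v)\ \big(L(-\partial)\rho_r\big)(\mathbf v-\mathbf y-\mathbf z)\,d\mathbf v.$$
In $Q$, this expression occurs only with $|\mathbf z|\le\eta$, and each of the finitely many terms carries a factor $\varepsilon^k$ with $k\ge2$. So $Q$ has signed edge measures supported in $\mathbb B(\mathbf y,2\eta)$, with densities bounded in absolute value by $C_1\varepsilon^2$.

By Lemma 5.1 and $|\mathbf X'|\le\eta$, the edge measures of both $B$ and $B[\mathbf X']$ are at least $c_0$ times Lebesgue measure on $\mathbb B(\mathbf y,2\eta)$. Once $C_1\varepsilon^2\le c_0$, both $B[\mathbf X']+K$ and $B+K$ have nonnegative edge measures. Hence so does $\mu$.

*Completeness.* Let
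$$e(f)=\sum_{\kappa\le k<N}\frac{\varepsilon^k}{k!}\,m_k(\partial)F(\mathbf 0)$$
be the sum of the deleted terms. By (4), $TQ(f)=\mathbb EF(\mathbf X')-F(\mathbf 0)-e(f)$. Together with (3), this gives
$$\begin{aligned}
T(B[\mathbf X'])(f)&=\mathbb Ef(2\mathbf y+\mathbf X')-\mathbb Ef(\mathbf X'),\\
TK(f)&=f(2\mathbf y)-\mathbb Ef(\mathbf X')+e(f),\\
T(B[2\mathbf y])(f)&=f(\mathbf x)-f(2\mathbf y),\\
T(K[2\mathbf y])(f)&=f(\mathbf x)-\mathbb Ef(2\mathbf y+\mathbf X')+e(f(\cdot+2\mathbf y)).
\end{aligned}$$
Half of their sum is
$$T\mu(f)=f(\mathbf x)-\mathbb Ef(\mathbf X')+\tfrac12e(f)+\tfrac12e(f(\cdot+2\mathbf y)).$$
If $\kappa=\infty$, then $e=0$. Otherwise, move all but one derivative in each term of $e$ onto $\rho_r$. This bounds both error terms by $C\varepsilon^\kappa\sup_{[\mathbf a,\mathbf b]}|\nabla f|$. $\square$

*Proof of Theorem 4.4.* Lemma 5.3 proves (a) and the upper bound in (b). If $\kappa<\infty$, choose $h\in\mathcal H_\kappa$ with $\mathbb Eh(\boldsymbol\xi)\ne0$, scaled so that $|\nabla h|\le1$ on the box. By Lemma 4.2, $h(\mathbf x)=0$ and $T\mu(h)=0$ for every $G$-monotonic $\mu$. The completeness error on $h$ is therefore exactly $\varepsilon^\kappa|\mathbb Eh(\boldsymbol\xi)|>0$. $\square$

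### A.3 PROOFS FOR ORDER-BLIND METHODS

*Proof of Theorem 4.5.* (a) For $1\le k\le n$, put $P_i^{(k)}=\prod_{j=0}^{k-1}(u_i-u_j)$. The tuple $P^{(k)}$ is a polynomial combination of the tuples $(u_i^l)_i$ with $1\le l\le k$, and its entries with $i<k$ vanish.

Suppose $M$ is admissible and $M_0=\dots=M_{k-1}=0$. Then $M_k$ is divisible by every $u_k-u_j$ with $j<k$, hence by $P_k^{(k)}$. Subtracting a polynomial multiple of $P^{(k)}$ makes $M_k$ vanish too. By induction, the tuples $(u_i^l)_i$ with $1\le l\le n$ generate all admissible tuples. So $\mathcal J=(p_1,\dots,p_n)$. By (7) and (8), $\dim\mathcal H=n!$ and $\mathcal H_k\ne0$ for $0\le k\le\binom n2$.

Fix $2\le k\le\binom n2$ and a nonzero $h\in\mathcal H_k$. The vector $(W_i/\sqrt{x_i})_i$ is orthogonally invariant. Hence $\mathbb E(\mathbf u\cdot\mathbf W)^l$ is zero for odd $l$ and a multiple of $p_2^{l/2}$ for even $l$. By Lemma A.1, $\mathbf W$ obeys all the conservation laws.

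Let $g\ne0$ be the component of $h$ orthogonal in $L^2(\rho)$ to all polynomials of degree below $k$. For small $\delta>0$, let $\boldsymbol\xi$ have density $(1+\delta g)\rho$. Its moments of degree below $k$ are those of $\mathbf W$, while $\mathbb Eh(\boldsymbol\xi)=\delta\|g\|_{L^2(\rho)}^2>0$. So its order is $k$.

(b) If a fair attribution exists, then (2) and Lemma A.1 give $\mathbb E(\mathbf u\cdot\mathbf X')^2=Lp_1+\lambda p_2$ for a linear form $L$ and a scalar $\lambda$. Evaluating at $\mathbf u=\mathbf e_i/x_i-\mathbf e_j/x_j$ shows that
$$\lambda_{ij}(\mathbf x):=\frac{\operatorname{Var}(X_i'/x_i-X_j'/x_j)}{1/x_i+1/x_j}=\lambda\qquad\text{for all }i\ne j.$$
Relabel so that $\operatorname{Var}X_1'>0$. As $x_1\downarrow0$, the function $\lambda_{12}$ tends to infinity, while $\lambda_{23}$ is unchanged. So $\lambda_{12}-\lambda_{23}$ is a nonzero rational function, and its zero set has measure zero.

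For uncorrelated coordinates, the numbers $r_i=\operatorname{Var}X_i'/x_i^2-\lambda/x_i$ satisfy $r_i+r_j=0$ for all $i\ne j$. As $n\ge3$, they all vanish. Thus $\operatorname{Var}X_i'=\lambda x_i$, and $\lambda>0$.

(c) Now $\mathcal J$ is generated by the symmetric polynomials without constant term. By Lemma A.1, the laws say that the moment generating series of $\mathbf X'$ equals $1$ in $\mathbb R[\mathbf u]/\mathcal J$. Equivalently, its logarithm vanishes there. By independence, this means
$$\sum_ic_{ik}u_i^k\in\mathcal J\qquad\text{for all }k\ge1,$$
where $c_{ik}$ is the $k$th cumulant of $X_i'$.

Expanding the identity $\prod_{j=1}^n(u_i-u_j)=0$ shows that $u_i^n\in\mathcal J$. So the condition is automatic for $k\ge n$.

For $k<n$, it holds if $c_{ik}$ does not depend on $i$. Suppose it holds with $c_{ik}\ne c_{jk}$. Subtracting the relation with $u_i$ and $u_j$ exchanged gives $u_i^k-u_j^k\in\mathcal J$. By symmetry all the $u_l^k$ are congruent, and $p_k\in\mathcal J$ gives $u_1^k\in\mathcal J$.

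However, the Vandermonde determinant is neutral, since $p_l(\partial)$ maps it to an alternating polynomial of smaller degree, which must be zero. It has degree $n-1$ in $z_1$, so $\partial_1^k$ does not annihilate it. This is a contradiction. The laws therefore amount to equality of the cumulants, or equivalently of the moments, up to order $n-1$. $\square$

### A.4 PROOFS FOR KNOWN HIERARCHIES

*Proof of Theorem 6.2(a).* On a tree, $\mu_j-\mu_{\pi(j)}=\theta_j$. Since $\boldsymbol\Delta\ge\mathbf 0$, condition (1) holds. Moreover,
$$T\mu=\sum_jx(S_j)\theta_j,\qquad\sum_j\Delta(S_j)(\partial_j-\partial_{\pi(j)})=\sum_i\Delta_i\partial_i.$$
The fundamental theorem of calculus now gives completeness.

If $G$ has a cycle, partition its vertices into three connected, pairwise adjacent sets $V_0\ni0$, $V_1$ and $V_2$. Choose $\mathbf x$ with $x(V_1)=1$ and $x(V_2)=2$. For a uniform random sign $\zeta$, let $X_i'$ equal $0$, $\zeta x_i$ and $-\zeta x_i$ on these three sets.

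Put $s=\sum_{i\in V_1}z_i$ and $t=\sum_{i\in V_2}z_i$. In these variables the explicand is $(1,2)$ and the background is $\pm(1,-2)$. Suppose $\mu$ is $G$-fair. On models of $(s,t)$, condition (1) makes the averages constant on each set, with values $0$, $\mu_s$ and $\mu_t$. These three values inherit (1), and the total is $\mu_s+2\mu_t$. Completeness gives
$$\mu_t(t)=1,\qquad\mu_t(s^2)=\mu_t(t^2)=0,\qquad\mu_t\big((s+t)^2\big)=\tfrac83.$$
Hence $\mu_t(st)=\frac43$.

Choose a smooth nondecreasing $\chi$ that vanishes for $s\le1$ and satisfies $\chi(s)\ge s-\frac76$. Let $g=\chi(s)(t+C)$, where $t+C\ge0$ on the box. This model is nondecreasing in $s$ and $t$ and has total attribution zero, so $\mu_t(g)=0$. The model $f=\frac76t-st+g$ then has $\partial_tf\ge0$ and $\mu_t(f)=-\frac16$. This contradicts (1) on an edge between $V_2$ and $V_0$. $\square$

*Proof of Theorem 6.2(b).* Orient the edges, cyclically on the cycle if there is one, and put $w_e=u_i-u_j$ for $e=ij$. These forms span all linear forms.

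Suppose deleting one edge $e$ separates a set $S$ from $0$. The tuple equal to $w_e$ on $S$ and zero elsewhere is admissible. Since $x(S)>0$, we get $w_e\in\mathcal J$.

Deleting two distinct cycle edges $e,e'$ also separates a set from $0$, and the same argument gives $w_ew_{e'}\in\mathcal J$. The $w_e$ sum to zero around the cycle, so $w_e^2\in\mathcal J$ as well.

Thus $\mathcal J$ contains every quadratic form. All neutral models are affine, and $\mathbb E\boldsymbol\xi=\mathbf 0$ gives $\kappa=\infty$. $\square$

*Proof of Theorem 6.2(c).* It suffices to show that $\mathcal J$ omits some quadratic form. By (7), there is then a nonzero $h\in\mathcal H_2$, and the equation $\mathbb Eh(\boldsymbol\xi)=0$ defines the required hyperplane.

Take a spanning tree and two further edges. If their fundamental cycles share an edge, their union contracts to the *diamond*, two triangles with a common edge. Otherwise, together with a connecting path if needed, they contract to the *butterfly*, two triangles with a common vertex. Absorbing the remaining vertices, we obtain a partition into connected sets $V_0\ni0,V_1,\dots,V_d$ whose adjacency graph contains a spanning diamond ($d=3$) or butterfly ($d=4$).

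Substitute one variable for all the $u_i$ in each set, and $0$ on $V_0$. This substitution is surjective on quadratic forms. It maps $\mathcal J$ into the ideal of the diamond or butterfly with weights $x(V_1),\dots,x(V_d)$. So we may assume that $G$ is one of these two graphs.

Let $o$ be a vertex adjacent to all the others. Put $x_0=-\sum_{i\ge1}x_i$ and $v_i=u_i-u_o$. The $v_i$ with $i\ne o$ form a basis of the linear forms. For an admissible tuple of quadratic forms, write $M_i-M_o=v_iL_i$ with $L_i$ linear. Then
$$\sum_{i\ge1}x_iM_i=\sum_{i\ne o}x_iv_iL_i.\tag{9}$$
For an edge $ij$ avoiding $o$, the form $v_iL_i-v_jL_j$ vanishes on $v_i=v_j$. Hence $L_i-L_j$ is a scalar multiple of $v_i-v_j$.

For the diamond, $G-o$ is a path on three vertices. The possible tuples $L$ form a space of dimension $3+2=5$, whereas the quadratic forms have dimension $6$.

For the butterfly, $G-o$ consists of two disjoint edges $ij$ and $kl$. The possible tuples have dimension $2(4+1)=10$, as do the quadratic forms. But (9) sends the nonzero tuple
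$$L_i=L_j=x_kv_k+x_lv_l,\qquad L_k=L_l=-(x_iv_i+x_jv_j)$$
to zero. In both cases the map (9) is not surjective. $\square$
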